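# Arithmetic effects in approximations to Gittins indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We expand the Gittins index of a Bernoulli arm with a Beta prior as the discount factor $e^{-c}$ tends to 1, when the prior sample size $n$ is at least of order $1/c$ and the prior mean stays away from 0 and 1. The remainder is $O(c^{3/8}/n)$, provided that the continuity correction is evaluated at the slope of the stopping boundary. This correction has a square-root cusp at every rational number, and its points of non-differentiability have Hausdorff dimension 2/3. For a fixed prior mean, the index therefore contains a term in $c^{1/4}/n$ whose coefficient is positive if the mean is rational and zero otherwise. The same argument shows that the corrected binomial method with time step $\delta$ computes the index boundary for a Wiener process with an error of exact order $\delta^{3/4}$ on compact intervals, and gives this error explicitly.

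*JEL classification:* C44; C63; D83

*Keywords:* Gittins index; Optimal stopping; Corrected binomial algorithm; Ladder heights; Diophantine approximation

## 1. Introduction

An agent who divides effort among projects with unknown success rates must weigh what each project pays against what it reveals. Under independent priors and geometric discounting, it is optimal to choose the project with the largest Gittins index (cf. Gittins, 1979). Suppose that the rewards $Y_1,Y_2,\ldots$ of a project are Bernoulli with success probability $\theta$, and that $\theta$ has the Beta$(n\mu,n(1-\mu))$ distribution. The posterior mean after $i$ trials is $\mu_i=(n\mu+Y_1+\cdots+Y_i)/(n+i)$, and the index for the discount factor $\beta=e^{-c}$ is

$$\nu=\sup_{\tau\ge1}\ \mathrm E\Big(\sum_{i<\tau}\beta^i\mu_i\Big)\Big/\mathrm E\Big(\sum_{i<\tau}\beta^i\Big),\tag{1}$$

where $\tau$ ranges over stopping times. Let $\sigma(\mu)=\{\mu(1-\mu)\}^{1/2}$ and $s=1/(nc)$. Building on Chang and Lai (1987), Brezzi and Lai (2002) developed a closed-form version of the approximation

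$$\nu\doteq\mu+\sigma(\mu)\sqrt c\,b(s),\tag{2}$$

in which $-b$ is an optimal stopping boundary for Brownian motion. They pass between coin tossing and Brownian motion twice: first to obtain (2), and then to compute $b$ by the corrected binomial method of Chernoff and Petkau (1986). A count of successes is an integer, and Brownian motion retains no trace of this. We ask how much of the lost arithmetic reappears in the errors. In particular, does the index distinguish a rational mean from an irrational one?

The leading effect of discreteness in optimal stopping was found by Chernoff (1965). Chernoff and Petkau (1976) studied it for two-point steps, and Hogan (1986) identified it as a mean overshoot. Lai et al. (2007) justified the resulting correction for random walk approximations with time step $\delta$, up to an error $o(\sqrt\delta)$. Yao (2006) applied it heuristically to normal Gittins indices and asked what happens for other rewards. Overshoot and skewness corrections for prescribed boundaries were given by Siegmund (1979) and Keener (2013).

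Our question concerns the next order. The closest earlier work is on the Chow–Robbins game with a fair coin. There Christensen and Fischer (2022) observed a term of order $n^{-1/4}$ in the boundary, Elton (2022) established it, and Vecer (2026) reduced the remainder to $O(n^{-1/2})$.

In Section 2 we expand (1) with remainder $O(c^{3/8}/n)$, for bounded $s$ and for $\mu$ away from 0 and 1. The main step is to evaluate the overshoot for a coin whose success probability is the slope of the boundary. Section 3 describes how the overshoot depends on this probability. It has a cusp at every rational, and the cusp at 1/2 reproduces Elton's constant. It follows that the index does distinguish rational means, through their denominators. Section 4 determines the leading error of the corrected binomial method for $b$. Section 5 concludes, and the proofs are in the appendix.

## 2. Gittins indices for Bernoulli rewards

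### 2.1. The boundary for a Wiener process

Let $W$ be standard Brownian motion. For $t>0$ and real $x$, put $X_r=(1+r/t)\{x+W(tr/(t+r))\}$. This diffusion starts at $x$ and has drift $X_r/(t+r)$ and unit variance. Define

$$u(t,x)=\sup_{\tau\ge0}\mathrm E\int_0^\tau e^{-r}\frac{t}{t+r}X_r\,\mathrm dr.\tag{3}$$

Integration by parts shows that $se^{-1/s}u(1/s,z/s)$ is the gain from optimal continuation in the problem of Brezzi and Lai (2002, Section 2.2), whose loss is $ze^{-1/s}$. Hence $u$ is positive exactly on

$$\mathscr C=\{(t,x):x>-B(t)\},\qquad B(t)=t\,b(1/t),$$

and the exit time $\tau^*$ of $(t+r,X_r)$ from $\mathscr C$ is optimal. One has $0<B\le2^{-1/2}$ (cf. Bather, 1983). Lemma 1 in the appendix shows that $b$ is smooth and that $b(s)/2\le sb'(s)\le b(s)$.

The skewness of the rewards enters through a function $G$ that depends only on (3). Let

$$\Gamma(t,x)=\mathrm E\int_0^{\tau^*}e^{-r}\frac{t}{t+r}X_r^2\,\mathrm dr,$$

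$$\kappa(t)=\frac13\Big\{\frac{\Gamma_x(t,-B(t)+)}{2B(t)}-B(t)B'(t)-1\Big\},\qquad G(t)=\frac{B^2(t)}{2t}+\kappa(t).\tag{4}$$

### 2.2. A correction along the tangent

Let $\mathrm P_p$ make the $Y_i$ independent Bernoulli variables with mean $p\in(0,1)$. Put $S_m=\sum_{i\le m}(Y_i-p)$, let $-H$ be the first negative value of $S_m$, and define the continuity correction

$$\rho(p)=\mathrm E_pH^2/(2\mathrm E_pH).\tag{5}$$

For example, $H=1/q$ when $p=1/q$ for an integer $q\ge2$, so $\rho(1/q)=1/(2q)$.

*Theorem 1. Fix $s_1>0$, and let $\mu^*=\mu+\sigma(\mu)\sqrt c\,sb'(s)$. As $c\to0$,*

$$\nu=\mu+\sigma(\mu)\sqrt c\,b(s)+\frac1n\big\{(1-2\mu)G(nc)-\rho(\mu^*)+O(c^{3/8})\big\},\tag{6}$$

*uniformly for $0<s\le s_1$ and for $\mu$ in compact subsets of $(0,1)$.*

To interpret $\mu^*$, draw the level curve of (2) through the current state in the plane of trials and successes. Its slope is $\mu^*+O(c)$. If $\rho$ were smooth, we could replace $\mu^*$ by $\mu$ in (6). The next section shows that in general we cannot.

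## 3. The arithmetic of the correction

Let $q(p)$ be the denominator of $p$ in lowest terms, with $q(p)=\infty$ for irrational $p$. The irrationality exponent of an irrational $p$ is the supremum of those $\eta$ for which $|p-a/q|<q^{-\eta}$ holds for infinitely many fractions $a/q$.

*Theorem 2.* (i) *For every $p\in(0,1)$,*

$$\lim_{h\to0}\frac{\rho(p+h)-\rho(p)}{|h|^{1/2}}=-\frac{\zeta(3/2)}{\sqrt{2\pi^3}\,\sigma(p)}\,q(p)^{-3/2}.\tag{7}$$

(ii) *The function $\rho$ is differentiable at every irrational whose exponent is less than 3. It has no finite derivative at rationals or at irrationals whose exponent exceeds 3. Its points of non-differentiability have Hausdorff dimension 2/3.*

By the theorem of Roth (1955), $\rho$ is thus differentiable at all algebraic irrationals. A similar link between cusps and rational approximation is known for Riemann's function (cf. Jaffard, 1996). Substituting (7) into (6) gives the answer to our question.

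*Theorem 3. Fix $\mu\in(0,1)$ and $s_1>0$. As $c\to0$, uniformly for $0<s\le s_1$,*

$$\begin{aligned}\nu={}&\mu+\sigma(\mu)\sqrt c\,b(s)+\frac{(1-2\mu)G(nc)-\rho(\mu)}{n}\\&+\frac{c^{1/4}}{n}\Big[\frac{\zeta(3/2)}{q(\mu)^{3/2}}\Big\{\frac{sb'(s)}{2\pi^3\sigma(\mu)}\Big\}^{1/2}+o(1)\Big].\end{aligned}\tag{8}$$

For fixed $s$, the last coefficient is positive and discontinuous at every rational mean, and zero at every irrational one.

*Example 1.* For a symmetric Beta distribution the skewness term vanishes, and (8) becomes

$$n\Big(\nu-\frac12\Big)=\frac{B(nc)}{2\sqrt c}-\frac14+\frac{\zeta(3/2)}{(2\pi)^{3/2}}\{sb'(s)\}^{1/2}c^{1/4}+o(c^{1/4}).$$

The numerical constant is about 0.166. The factor $c^{1/4}$ decays slowly, and is still about 0.32 at $\beta=0.99$.

The Chow–Robbins game provides a check on (7). Its leading boundary $\alpha\sqrt n$ for heads minus tails has slope $p=1/2+\alpha/(4\sqrt n)$ in heads per toss. Since $\zeta(3/2)=-4\pi\zeta(-1/2)$, (7) gives $2\{\rho(1/2)-\rho(p)\}\sim-2\zeta(-1/2)(\alpha/\pi)^{1/2}n^{-1/4}$. This is the term that Elton (2022) obtained by a different method.

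## 4. The error of the corrected binomial method

In terms of the gain from continuation, the recursion of Brezzi and Lai (2002, Eq. (12)) is

$$D_\delta(s,z)=\Big\{z\big(e^{-1/s}-e^{-1/(s-\delta)}\big)+\tfrac12D_\delta(s-\delta,z+\sqrt\delta)+\tfrac12D_\delta(s-\delta,z-\sqrt\delta)\Big\}^+\tag{9}$$

for $s=\delta,2\delta,\ldots$. We run it in exact arithmetic from $D_\delta(0,z)=0$, with $e^{-1/0}=0$. Let $z_0$ be the smallest multiple of $\sqrt\delta$ at which $D_\delta(s,\cdot)$ is positive, and write $D_j=D_\delta(s,z_0+j\sqrt\delta)$ for $j=0,1$. The Chernoff–Petkau estimate of $b(s)$ is

$$\hat b_\delta(s)=-z_0+\sqrt\delta\,|D_1/(2D_1-4D_0)|.\tag{10}$$

Its error involves the continuous periodic function

$$\zeta^*(x)=-\frac1{2\sqrt2\,\pi}\sum_{l\ge1}l^{-3/2}\cos(2\pi lx+\pi/4),\tag{11}$$

which equals the Hurwitz zeta function $\zeta(-1/2,x)$ for $0<x\le1$.

*Theorem 4. Fix $0<s_0<s_1$. As $\delta\to0$, uniformly over the multiples $s$ of $\delta$ in $[s_0,s_1]$,*

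$$\hat b_\delta(s)=b(s)-\Big\{\frac{8b'(s)}{\pi}\Big\}^{1/2}\zeta^*\Big(\frac{b(s)}{\sqrt\delta}+\frac12\Big)\delta^{3/4}+o(\delta^{3/4}).\tag{12}$$

As $s$ increases, the argument of $\zeta^*$ passes through many periods in steps of order $\sqrt\delta$. The maximum error on $[s_0,s_1]$ is therefore of exact order $\delta^{3/4}$.

This error can be removed without refining the grid. In the second term of (12), replace $b$ by $\hat b_\delta$, and $b'$ by a difference quotient of $\hat b_\delta$ with spacing of order $\sqrt\delta$. This changes the term by $o(\delta^{3/4})$, so solving (12) for $b(s)$ gives an estimate with error $o(\delta^{3/4})$.

## 5. Conclusion

The two approximations err for the same reason. A walk on a lattice overshoots a smooth boundary by an amount that depends on the arithmetic of the boundary's slope. Here that slope differs slightly from the success probability of the walk, and at a rational probability the cusp of $\rho$ magnifies the difference to its square root. We have not determined whether the exponent 3/8 in (6) is optimal, nor treated the range $nc\to0$ or irrationals of exponent exactly 3.

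## Appendix.

Put $t_0=1/s_1$. Constants $C$ and those implied by $O$ are uniform for $t\ge t_0$ and for $\mu,\lambda,p$ in compact subsets of $(0,1)$. We write $O^*(\eta)$ for a quantity bounded by $C\eta(1+|x|)^C$, where $x$ is the space variable. Let

$$\mathcal L=\partial_t+(x/t)\partial_x+\tfrac12\partial_x^2-(1+1/t).$$

*Lemma 1. On $[t_0,\infty)$, $B$ is smooth, each of its derivatives is bounded, and $0\le B'\le B/(2t)$. The functions $u$ and $\Gamma$ are smooth in $\mathscr C$ up to its boundary, and they and each of their derivatives are $O^*(1)$. In $\mathscr C$,*

$$\mathcal Lu=-x,\quad\mathcal Lu_x=-1-u_x/t,\quad\mathcal Lu_t=(xu_x-u)/t^2,\quad\mathcal L\Gamma=-x^2.\tag{A.1}$$

*On the boundary, $u=u_x=u_t=\Gamma=0$, $u_{xx}=2B$ and $u_{xt}=2BB'$.*

*Proof.* We combine comparisons of the kind used by Bather (1983) with the bootstrap of Schaeffer (1976). Let $e_t(a)=\exp\{-ta/(t-a)\}$ for $a<t$, and $e_t(a)=0$ otherwise. Integration by parts and a time change give

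$$u(t,x)=x+\sup_\tau\mathrm E\{(x+W(\tau))^-e_t(\tau)\}.$$

The negative part may be used because never stopping yields 0. Since $e_t(a)$ increases with $t$ and $e_t(ta)$ decreases, $u(t,x)$ is nondecreasing in $t$ and $t^{-1/2}u(t,t^{1/2}x)$ is nonincreasing. Also, $u$ is nondecreasing and 1-Lipschitz in $x$ by (3).

Thus $u$ is continuous, and $B$ is Lipschitz with $0\le B'\le B/(2t)$. The Markov property gives interior smoothness and (A.1), and in $\mathscr C$ we have $0\le u_t\le(u-xu_x)/(2t)$. Using the same $\tau^*$ at neighbouring starting points in (3) shows that $u_x=\mathrm E(1-e^{-\tau^*})$. As $B$ is Lipschitz, $\tau^*\to0$ in probability at the boundary. Hence $u,u_x,u_t,\Gamma$ tend to 0 there. All four are $O(1+x^2)$.

Now use $x+B(t)$ as the space variable. This flattens the boundary and adds $B'(t)$ to the drift. We apply the local boundary $L^p$ and Schauder estimates for the Dirichlet problem (Lieberman, 1996, Chapters IV and VII) on unit cylinders.

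The $L^p$ estimates show that $u_{xx}$ and $u_{xt}$ are Hölder continuous up to the boundary. There, (A.1) gives $u_{xx}=2B$, and differentiating $u_x(t,-B(t))=0$ gives $B'=u_{xt}/(2B)$. So $B'$ is Hölder continuous. If $B'$ has nonintegral parabolic Hölder order $\ell$, the Schauder estimates give order $\ell+2$ for $u,u_x,u_t,\Gamma$, and hence order $\ell+1$ for $B'$. Induction proves smoothness.

These estimates are uniform in $t\ge t_0$, because the coefficients are uniformly controlled near the boundary and $B\ge B(t_0)>0$. For $x+B\ge1$, interior estimates on cylinders of radius of order $(1+|x|)^{-1}$ give the polynomial bounds. ∎

The next lemma solves a stationary form of the auxiliary problem of Chernoff (1965). Its threshold is that of Hogan (1986).

*Lemma 2. There is a convex nondecreasing function $U_p$ with $(z^+)^2-1\le U_p(z)\le(z^+)^2$ such that*

$$U_p=\Lambda_p^+,\qquad\text{where }\ \Lambda_p(z)=\mathrm E_pU_p(z+S_1)-\sigma^2(p).$$

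*The only zero of $\Lambda_p$ is $\rho(p)$, and*

$$\Lambda_p(z)/(z-\rho(p))\ge\sigma^2(p)\quad\text{for }z\ge\rho(p)-1,\ z\ne\rho(p).\tag{A.2}$$

*Moreover, $U_p(z)=z^2-\mathrm E_p(z+S_\tau)^2$, where $\tau=\min\{m\ge0:z+S_m\le\rho(p)\}$.*

*Proof.* The map $f\mapsto\{\mathrm E_pf(\cdot+S_1)-\sigma^2(p)\}^+$ preserves order, convexity and monotonicity. It decreases $(z^+)^2$, whose second derivative is at most 2. It increases $\{(z^+)^2-1\}^+$, because $|S_1|\le1$. Its iterates from $(z^+)^2$ therefore decrease to a fixed point $U_p$ with the stated bounds.

The convex function $\Lambda_p$ rises from $-\sigma^2(p)$ to $\infty$, so it has a single zero $z^*$, which lies in $[0,1]$. Since $\Lambda_p(z^*-1)=-\sigma^2(p)$, convexity gives (A.2) with $z^*$ in place of $\rho(p)$.

Let $j(z)=z^2-U_p(z)$. It is bounded on every right half-line, equals $z^2$ for $z\le z^*$, and satisfies

$$\mathrm E_pj(z+S_1)=z^2-\Lambda_p(z)\ge j(z),\quad\text{with equality for }z\ge z^*.\tag{A.3}$$

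Optional stopping gives $z^{*2}=\mathrm E_p(z^*-H)^2$, so $z^*=\rho(p)$. It also gives the last assertion. ∎

The following lemma turns a bounded error in a rescaled value function into a small error near the boundary. It is used for both Theorems 1 and 4.

*Lemma 3. Fix $K\ge1$ and let $\varepsilon\to0$. Suppose that the $Y_i$ are independent Bernoulli$(\theta)$ given $\theta$, and that $\mathrm E(\theta-p)^2=O(\varepsilon^2)$. Let $Z_m=Z_0+S_m$, where $Z_0$ is nonrandom and $|Z_0|<K$. Let $g_m$ and $V_m$ be measurable with respect to the field $\mathcal F_m$ generated by $Y_1,\ldots,Y_m$, and put $h_m=g_m-V_m^+$. Assume that, uniformly for $m\le\varepsilon^{-3/2}+1$ and $-K-1\le Z_m\le\varepsilon^{-3/4}+1$:*

(a) *$h_m=O(1)$ and $g_m-V_m=\mathrm E(h_{m+1}\mid\mathcal F_m)+O(\varepsilon^2)$;*

(b) *$g_m=Z_m^2+O(\varepsilon+m^2\varepsilon^3)$ if $Z_m\le K$;*

(c) *$V_m\le0$ if $Z_m\le-K$, and $V_m>0$ if $Z_m\ge K$.*

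*Then $V_0=\Lambda_p(Z_0)+O(\varepsilon^{3/4})$.*

*Proof.* Let $T$ be the first $m$ with $Z_m\le-K$, $Z_m\ge\varepsilon^{-3/4}$ or $m\ge\varepsilon^{-3/2}$. By Wald's identities under $\mathrm P_p$, the walk leaves $(-K,L)$ at the top with probability $O(1/L)$, and its mean exit time is $O(L)$. Taking $L=\sqrt m$ gives $\mathrm P_p(T>m)=O(m^{-1/2})$. Consequently

$$\mathrm P_p(Z_T>-K)=O(\varepsilon^{3/4}),\quad\mathrm E_pT=O(\varepsilon^{-3/4}),\quad\mathrm E_pT^2=O(\varepsilon^{-9/4}).\tag{A.4}$$

Also $\mathrm E_p|S_T|=O(1)$, since $S_T$ has mean zero and is bounded below.

For $\theta$ near $p$, the log-likelihood ratio $\ell$ of $\mathrm P_\theta$ to $\mathrm P_p$ on $\mathcal F_T$ is $O(|\theta-p||S_T|+(\theta-p)^2T)$. The total variation distance is therefore

$$\mathrm E_p(1-e^\ell)^+\le\mathrm E_p|\ell|\le C|\theta-p|+C(\theta-p)^2\varepsilon^{-3/4}.$$

For other $\theta$, the last expression exceeds 1 if $C$ is large. Averaging over $\theta$ shows that $\mathrm P$ and $\mathrm P_p$ differ by $O(\varepsilon)$ on $\mathcal F_T$. In particular, $\varepsilon^2\mathrm ET=O(\varepsilon)$.

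Let $\tau_1=T\wedge\min\{m\ge1:V_m\le0\}$ and $\tau_2=T\wedge\min\{m\ge1:Z_m\le\rho(p)\}$. We have $h_m\le g_m-V_m$, with equality if $V_m>0$. Thus (a), the total variation bound and (A.3) give

$$g_0-V_0=\mathrm E_ph_{\tau_1}+O(\varepsilon)\le\mathrm E_ph_{\tau_2}+O(\varepsilon),$$

$$Z_0^2-\Lambda_p(Z_0)=\mathrm E_pj(Z_{\tau_2})\le\mathrm E_pj(Z_{\tau_1}).$$

On $\{Z_T\le-K\}$, conditions (b) and (c) imply

$$h_{\tau_1}=g_{\tau_1}\ge j(Z_{\tau_1})-C(\varepsilon+T^2\varepsilon^3),\qquad h_{\tau_2}\le g_{\tau_2}\le j(Z_{\tau_2})+C(\varepsilon+T^2\varepsilon^3).$$

On the complement, $h_{\tau_i}$ and $j(Z_{\tau_i})$ are bounded. By (A.4), $g_0-V_0=Z_0^2-\Lambda_p(Z_0)+O(\varepsilon^{3/4})$. Now use (b) at $m=0$. ∎

*Proof of Theorem 1.* We rescale the problem, approximate its value to within $O(c)$, and then apply Lemma 3.

*Step 1: rescaling.* For a retirement reward $\lambda$, put

$$\varepsilon=\sqrt c,\quad\sigma=\sigma(\lambda),\quad\gamma=(1-2\lambda)/\sigma,\quad t_i=(n+i)c,\quad x_i=\varepsilon(n+i)(\mu_i-\lambda)/\sigma.$$

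We write $(t,x)$ for the current state, so the initial time is $t=nc\ge1/s_1$. The increments of $x_i$ have the form $\varepsilon\xi$, where $\xi=(Y-\lambda)/\sigma$ is bounded and satisfies $\xi^2=1+\gamma\xi$. At the state $(t,x)$, therefore,

$$\mathrm E\xi=\varepsilon x/t,\qquad\mathrm E\xi^2=1+\gamma\varepsilon x/t,\qquad\mathrm E\xi^3=\gamma+O^*(\varepsilon).\tag{A.5}$$

Define

$$\hat v(t,x)=\sup_{\tau\ge1}\mathrm E\sum_{i<\tau}\varepsilon^2\beta^i\frac{n}{n+i}x_i,\qquad Pf(t,x)=\frac{\beta t}{t+\varepsilon^2}\mathrm Ef(t+\varepsilon^2,x+\varepsilon\xi),$$

and let $v=\hat v^+$. Then $\hat v=\varepsilon^2x+Pv$. By (1), $\hat v>0$ if and only if $\nu>\lambda$.

The sequence $nx_i/(n+i)$ is a martingale with increments $O(\varepsilon)$. For $|x|\le2$ and each $k$, Azuma's inequality gives $\mathrm E|x_i|^k\le C(1+i\varepsilon^2)^{2k}$. Hence

$$\varepsilon^2\sum_i\beta^i\mathrm E(1+|x_i|)^k=O(1).\tag{A.6}$$

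If $f$ and its derivatives up to order four are $O^*(1)$, Taylor's formula and (A.5) give

$$Pf-f=\varepsilon^2\mathcal Lf+\varepsilon^3\gamma\mathcal Af+O^*(\varepsilon^4),\qquad\mathcal A=\frac{x}{2t}\partial_x^2+\frac16\partial_x^3.\tag{A.7}$$

*Step 2: an approximate solution.* The first two equations of (A.1) yield

$$3\mathcal Au=(-1-x^2/t)+(u_x+xu/t)-\{u_{xt}+xu_t/t+(x^2u_x-xu)/t^2\}.$$

By (A.1) and the product rule, the three bracketed expressions are $\mathcal L(u_x+xu/t)$, $\mathcal L(xu-\Gamma)$ and $\mathcal L(xu_t)$. Therefore

$$w=\tfrac13\{\Gamma+xu_t-u_x-(1+1/t)xu\}-\kappa u_x$$

satisfies

$$\mathcal Lw=-\mathcal Au+\kappa-(\kappa'-\kappa/t)u_x.\tag{A.8}$$

By (4) and Lemma 1, both $w$ and $w_x$ vanish on the boundary.

Extend $u$ and $w$ below the boundary by their Taylor polynomials of degree four in $x+B(t)$, multiplied by a smooth nonnegative cutoff that equals 1 near the boundary. The extensions $\tilde u,\tilde w$ are $C^4$, with derivatives $O^*(1)$. If the support of the cutoff is narrow enough, $\tilde u+\varepsilon\gamma\tilde w\ge0$ below the boundary for all small $\varepsilon\ge0$. Put

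$$\phi(t,x)=(\tilde u+\varepsilon\gamma\tilde w)(t,x+\varepsilon\gamma\kappa(t)),\qquad d=x+\varepsilon\gamma\kappa(t)+B(t),\qquad\phi_0=\phi\mathbf 1_{\{d>0\}}.$$

For $|d|\le1$,

$$\phi=B(t)d^2+O(\varepsilon d^2+|d|^3).\tag{A.9}$$

Since $u$ is nondecreasing in $x$, we also have $\phi\ge d^2/C$ for $0\le d\le1$.

The shift of the space variable adds $\varepsilon\gamma(\kappa'-\kappa/t)\partial_x$ to $\mathcal L$. So (A.8) gives $\mathcal L\phi+\varepsilon\gamma\mathcal A\phi=-x+O^*(\varepsilon^2)$ for $d\ge0$. Just below the boundary, the extensions satisfy $\mathcal Lu=-x$ and (A.8) with errors $O(d^2)$ and $O(|d|)$, respectively. By (A.7), for each fixed $A$,

$$\varepsilon^2x+P\phi-\phi=O^*(\varepsilon^4)\quad\text{for }d\ge-A\varepsilon.\tag{A.10}$$

*Step 3: comparison.* We claim that

$$v=\phi_0+O(\varepsilon^2)\quad\text{for }|x|\le2.\tag{A.11}$$

The lower bound is trivial if $d\le0$. Otherwise stop at the first state with $d\le0$, where $\phi=O(\varepsilon^2)$. Summing (A.10) up to this time and using (A.6) gives $v\ge\phi-O(\varepsilon^2)$.

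For the upper bound, we show that $\varepsilon^2x+P\phi_0-\phi_0\le O^*(\varepsilon^4)$ at every state. For $d\ge0$ this follows from (A.10) and $\phi_0\le\phi$. For $d<0$ we have $x\le-B+O(\varepsilon)<0$. The posterior mean is then below $\lambda$, so $\mathrm E(\xi^+)^2\le1-\lambda$. The next value of $d$ is at most $\varepsilon\xi+O(\varepsilon^2)$, and (A.9) gives

$$\varepsilon^2x+P\phi_0\le\varepsilon^2\{-\lambda B+O(\varepsilon)\}<0.$$

Now sum the inequality up to the optimal stopping time, using (A.6). The optimal rule stops only where $x\le0$, and there $\phi_0\ge0$. This proves (A.11).

It follows that, for a large constant $K_1$,

$$v>0\ \text{ if }K_1\varepsilon\le d\le1,\qquad v=0\ \text{ if }-1\le d\le-K_1\varepsilon.\tag{A.12}$$

The first assertion is immediate. For the second, note that $v\le C\varepsilon^2$ and $v\le(Pv-\varepsilon^2/C)^+$ whenever $d\le0$ and $|x|\le2$. If $K_1$ is large, the state remains in this region for more than $C^2$ steps, and backward induction gives $v=0$.

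*Step 4: the boundary.* Take $\lambda=\mu+n^{-1}\{\sigma(\mu)B(t)/\varepsilon+y\}$, with $y$ in a bounded set. Since $sb'(s)=B/t-B'$,

$$\sigma=\sigma(\mu)+\varepsilon(1-2\mu)B/(2t)+O(\varepsilon^2),\qquad\mu^*=\lambda-\varepsilon\sigma B'+O(\varepsilon^2).$$

Let $p=\mu^*$, let $d_m$ be the value of $d$ after $m$ trials, and set $Z_0=\sigma d_0/\varepsilon$. Then $\mathrm E(\theta-p)^2=O(\varepsilon^2)$ and

$$Z_0=(1-2\mu)G(t)-y+O(\varepsilon).\tag{A.13}$$

The choice of $p$ cancels the linear part of $B(t+m\varepsilon^2)-B(t)$, so

$$\sigma d_m/\varepsilon=Z_m+O(m\varepsilon^2+m^2\varepsilon^3)=Z_m+O(\varepsilon+m^2\varepsilon^3).\tag{A.14}$$

Let $g_m$ and $V_m$ be the values of $\phi$ and $\hat v$ after $m$ trials, multiplied by $\sigma^2/(B(t)\varepsilon^2)$. In the range of Lemma 3, the error in (A.14) is bounded independently of $K$, and $d_m=O(\varepsilon^{1/4})$. Thus (A.12) gives (c) for large $K$. Condition (b) follows from (A.9) and (A.14). Condition (a) follows from (A.10) and (A.11), since $\phi-\hat v=P(\phi-v)+O(\varepsilon^4)$.

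Hence $V_0=\Lambda_p(Z_0)+O(\varepsilon^{3/4})$. Take $y=(1-2\mu)G(t)-\rho(\mu^*)\pm C\varepsilon^{3/4}$ with $C$ large. By (A.2) and (A.13), $\hat v$ is negative for the upper sign and positive for the lower sign. The two values of $\lambda$ therefore enclose $\nu$, which proves (6). ∎

*Proof of Theorem 2.* We first derive a series for $\rho$, of a kind familiar for ladder moments (cf. Lai, 1976). Write $\sigma=\sigma(p)$, and let $\tau$ be the first $m$ with $S_m<0$. The Spitzer–Baxter identity (Feller, 1971, Chapter XVIII) states that

$$1-\mathrm E_p\beta^\tau e^{-\alpha H}=\exp\Big\{-\sum_m\frac{\beta^m}{m}\mathrm E_p(e^{\alpha S_m};S_m<0)\Big\}.$$

Its logarithmic derivative at $\alpha=0$ is

$$\mathrm E_p(\beta^\tau H)/(1-\mathrm E_p\beta^\tau)=\sum_m\beta^m\mathrm E_pS_m^-/m.\tag{A.15}$$

Choose $\alpha>0$ with $\beta\mathrm E_pe^{-\alpha S_1}=1$, so that $\mathrm E_p\beta^\tau e^{\alpha H}=1$. Expanding these two equations as $c\to0$ shows that the left side of (A.15) equals

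$$\alpha^{-1}-\rho(p)+o(1)=\sigma/\sqrt{2c}-(1-2p)/6-\rho(p)+o(1).$$

For the right side, let $l=\lfloor mp\rfloor$ and $f=mp-l$. Let $Q(x)=\pi^{-2}\sum_{j\ge1}j^{-2}\cos2\pi jx$, which equals $x^2-x+1/6$ on $[0,1]$. De Moivre's formula for the mean deviation and Stirling's series give

$$\mathrm E_pS_m^-=(m-l)\binom ml p^{l+1}(1-p)^{m-l}=\sigma\sqrt{\frac m{2\pi}}\Big\{1+\frac1{12m}-\frac{Q(mp)}{2m\sigma^2}+e_m(p,f)\Big\}.\tag{A.16}$$

Stirling's series may be differentiated. So, for large $m$ and with $f\in[0,1]$ treated as a free variable, $e_m$ and its two first partial derivatives are $O(m^{-2})$. Since $\sum\beta^mm^{-1/2}=\sqrt{\pi/c}+\zeta(1/2)+o(1)$, letting $c\to0$ in (A.15) gives

$$\rho(p)=-\frac{1-2p}{6}-\frac{\sigma\zeta(1/2)}{\sqrt{2\pi}}-\sum_m\Big(\frac{\mathrm E_pS_m^-}{m}-\frac{\sigma}{\sqrt{2\pi m}}\Big).$$

The function $p\mapsto m^{-1/2}e_m(p,mp-\lfloor mp\rfloor)$ is continuous, because the other terms of (A.16) are. It is smooth off the multiples of $1/m$, with derivative $O(m^{-3/2})$. Summing over $m$, we obtain

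$$\rho(p)=\frac{\Phi(p)}{\sqrt{8\pi^5}\,\sigma(p)}+R(p),\quad\Phi(p)=\sum_{j\ge1}\frac{\Omega(jp)}{j^2},\quad\Omega(x)=\sum_{m\ge1}\frac{\cos2\pi mx}{m^{3/2}},\tag{A.17}$$

where $R$ is locally Lipschitz and is differentiable at every irrational.

By the expansion of the polylogarithm at 1 (Olver et al., 2010, Eq. 25.12.12), $\Omega(x)+2\pi|x|^{1/2}$ is analytic on $(-1,1)$. Writing $\|x\|$ for the distance to the nearest integer, we have

$$|\Omega(x+h)-\Omega(x)|\le C\min(1,|h|^{1/2},|h|\,\|x\|^{-1/2}),\qquad|\Omega''(x)|\le C\|x\|^{-3/2}.\tag{A.18}$$

Dominated convergence now gives

$$\frac{\Phi(p+h)-\Phi(p)}{|h|^{1/2}}\to-2\pi\sum_{j:\,jp\in\mathbb Z}j^{-3/2}=-2\pi\zeta(3/2)q(p)^{-3/2}.$$

This proves (i), and the assertion about rationals in (ii).

Next let $p$ have exponent less than 3. Constants may now depend on $p$. There is $\chi\in(1/2,1)$ such that $\|jp\|\ge j^{-1/\chi}/C$ for all $j\ge1$. Let $\Phi_J$ be the part of $\Phi$ with $J<j\le2J$. Each $\Phi_J$ is differentiable at $p$. By dominated convergence over dyadic $J$, it suffices to find $\eta>0$ with

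$$|\Phi_J(p+h)-\Phi_J(p)|\le C|h|J^{-\eta}\quad\text{for all }h\text{ and all large }J.\tag{A.19}$$

If $|h|\ge J^{-1/2}$, this follows from $|\Phi_J|\le C/J$. Otherwise split the series for $\Omega$ at $M=J^{1/8}$. For $m\le M$ and $|p'-p|\le|h|$ we have $\|mp'\|\ge J^{-1/4}/C$. Summation by parts in $j$ bounds the derivative of the corresponding part of $\Phi_J$ at $p'$ by $CM^{1/2}J^{-3/4}$.

Summation by parts in $m$ bounds the derivative of the tail of $\Omega$ by

$$C\min(\|x\|^{-1/2},M^{-1/2}\|x\|^{-1})\le CM^{1/2-\chi}\|x\|^{-\chi}.$$

The average of $\|\cdot\|^{-\chi}$ over any interval with endpoint $x$ is at most $C\|x\|^{-\chi}$. So the tail contributes at most $C|h|M^{1/2-\chi}J^{-1}\sum_{j\le2J}\|jp\|^{-\chi}$ to (A.19).

It remains to show that the last sum is $O(J)$. By Dirichlet's theorem, choose $a/q$ in lowest terms with $q\le4J$ and $|qp-a|\le1/(4J)$. If $q\nmid j$, then $\|jp\|\ge\|ja/q\|/2$, and these terms sum to $O(J+q)$. If $j=lq$, then $\|jp\|=l\|qp\|$, and these terms sum to $O(q(J/q)^{1-\chi})$. Both bounds are $O(J)$, which proves (A.19).

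Finally let $p$ have exponent greater than 3. For some $\eta>3$, infinitely many reduced fractions satisfy $p=a/q+h$ with $0<|h|\le q^{-\eta}$. A finite derivative at $p$ would imply

$$\Phi(a/q+h)+\Phi(a/q-h)-2\Phi(a/q)=O(|h|).$$

In this second difference, all terms with $q\mid j$ are nonpositive. For large $q$, the term $j=q$ is at most $-q^{-3/2}|h|^{1/2}\le-|h|^{1/2+3/(2\eta)}$. By (A.18), the terms with $q\nmid j$ contribute $O(h^2q^{3/2})$ for $j<q$, $O(|h|\log|h|^{-1})$ for $q<j\le1/|h|$, and $O(|h|)$ for larger $j$. Since $1/2+3/(2\eta)<1$, this is a contradiction.

The Jarník–Besicovitch theorem states that the numbers with exponent at least $\eta\ge2$ have Hausdorff dimension $2/\eta$ (cf. Falconer, 2003, Chapter 10). The dimension in (ii) is therefore 2/3. ∎

*Proof of Theorem 4.* Put $\varepsilon=\sqrt\delta$, $d=z+b(s)$, $\phi(s,z)=se^{-1/s}\tilde u(1/s,z/s)$ and $\phi_0=\phi\mathbf 1_{\{d>0\}}$, with $\phi=0$ at $s=0$. Then $\phi\ge\phi_0\ge0$. Owing to the factor $e^{-1/s}$, the derivatives of $\phi$ up to order four are $O^*(1)$ on $0\le s\le s_1$. With $a(s)=b(s)s^{-2}e^{-1/s}$,

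$$\phi=a(s)d^2\{1+O(|d|/s)\}\ \text{ for }|d|\le s,\qquad\tfrac12\phi_{zz}-\phi_s=-zs^{-2}e^{-1/s}\ \text{ for }d\ge0.$$

Define the residual of a function by substituting it for $D_\delta$ inside the braces of (9) and subtracting its value at $(s,z)$. As in (A.10), the residual of $\phi$ is $O^*(\delta^2)$ for $d\ge-A\varepsilon$.

The residual of $\phi_0$ is at most $O^*(\delta^2)$ everywhere. For $d\ge0$ this follows from $\phi_0\le\phi$. For $d<0$, only an upward step can reach $d>0$, since $b$ is increasing. The residual is then at most $a(s)\delta\{-1/2+o(1)\}$ if $s\ge\delta^{1/10}$, and at most $e^{-1/s}\sqrt\delta=O(\delta^2)$ otherwise.

Summing over at most $s_1/\delta$ steps, as in Step 3, gives $D_\delta=\phi_0+O(\delta)$ for bounded $z$. The analogue of (A.12) follows for $s\ge s_0/2$.

Now put $\alpha=b'(s)\sqrt\delta$, and apply Lemma 3 with $\theta=1/2$, $p=(1+\alpha)/2$ and $Z_0=d/(2\varepsilon)$. Along the walk, $d_m/(2\varepsilon)=Z_m+O(m^2\varepsilon^3)$. Take for $g_m$ and $V_m$ the values of $\phi$ and of the braces in (9), divided by $4a(s)\delta$. Conditions (a)–(c) follow as in Step 4. Hence

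$$D_\delta(s,z)=4a(s)\delta\,\{\Lambda_p(d/(2\sqrt\delta))+O(\delta^{3/8})\}^+\quad\text{for }d=O(\sqrt\delta).\tag{A.20}$$

Note that $\delta^{3/8}=o(\sqrt\alpha)$.

It remains to expand $U_p$. By (7), $y^*=2\rho(p)=1/2+O(\sqrt\alpha)$. For $k\in\{1,2\}$ and $f\in[\alpha^{3/4},1]$, let $y_m=y^*+f+k-1+2S_m$. This walk has steps $\pm1-\alpha$, and is centred under $\mathrm P_p$. Let $\tau$ be the first $m$ with $y_m\le y^*$. As in Lemma 3, $\mathrm P_p(\tau>m)=O(m^{-1/2})$. On $\{\alpha\tau<f\}$ we have $y_0-y_\tau=k+\alpha\tau$. Thus $y_0-y_\tau\to k$ boundedly in probability, uniformly in $f$.

The number $y_\tau-y^*+1$ lies in $(-\alpha,1]$ and is congruent to $f-\alpha\tau$ modulo 1. Therefore

$$y_\tau^2=Q(f-\alpha\tau)+\tfrac1{12}+(2y^*-1)y_\tau-(y^*-\tfrac12)^2+O(\alpha).$$

Subtracting the corresponding identity for $(y_0-k)^2$ gives

$$\mathrm E_py_\tau^2=(y_0-k)^2+\mathrm E_pQ(f-\alpha\tau)-Q(f)+o(\sqrt\alpha).\tag{A.21}$$

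Fix $l\ge1$ and let $\omega=2\pi l\alpha$. The equation $\mathrm E_pe^{-2\psi S_1}=e^{\mathrm i\omega}$ has a root $\psi\sim\sqrt{2\omega}\,e^{\mathrm i\pi/4}$. The martingale $\exp(-\mathrm i\omega m-\psi y_m)$ is bounded up to time $\tau$, so $\mathrm E_p\exp\{-\mathrm i\omega\tau+\psi(y_0-y_\tau)\}=1$. It follows that

$$1-\mathrm E_pe^{-\mathrm i\omega\tau}=\{k+o(1)\}\sqrt{2\omega}\,e^{\mathrm i\pi/4}.$$

By the tail bound for $\tau$, the left side is also $O(\sqrt\omega)$ uniformly in $l$. We may therefore take limits termwise in the Fourier series of $Q$. With (11), this gives

$$\mathrm E_pQ(f-\alpha\tau)-Q(f)=k\Delta+o(\sqrt\alpha),\qquad\Delta=4(2\alpha/\pi)^{1/2}\zeta^*(f).\tag{A.22}$$

Let $y=(z_0+b(s))/\sqrt\delta$. By induction in (9), $D_\delta$ is nondecreasing in $z$. So (A.2) and (A.20) show that $y=y^*+f+O(\delta^{3/8})$ for some $f\in[\alpha^{3/4},1]$. The convex functions $U_p$ are uniformly Lipschitz on bounded sets, and Lemma 2 gives $4U_p(y_0/2)=y_0^2-\mathrm E_py_\tau^2$. Using (A.20)–(A.22) with $k=1$ and $k=2$, we obtain

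$$\frac{D_0}{a(s)\delta}=2y-1-\Delta+o(\sqrt\alpha),\qquad\frac{D_1}{a(s)\delta}=4y-2\Delta+o(\sqrt\alpha).$$

Substitution in (10) gives $\hat b_\delta(s)=b(s)-\sqrt\delta\,\Delta/2+o(\delta^{3/4})$. Finally, $f\equiv b(s)/\sqrt\delta+1/2+o(1)$ modulo 1, and $\zeta^*$ is uniformly continuous. This proves (12). ∎

## References

Bather, J.A., 1983. Optimal stopping of Brownian motion: a comparison technique. In: Recent Advances in Statistics. Academic Press, New York, pp. 19–50.

Brezzi, M., Lai, T.L., 2002. Optimal learning and experimentation in bandit problems. Journal of Economic Dynamics and Control 27, 87–108.

Chang, F., Lai, T.L., 1987. Optimal stopping and dynamic allocation. Advances in Applied Probability 19, 829–853.

Chernoff, H., 1965. Sequential tests for the mean of a normal distribution IV (discrete case). Annals of Mathematical Statistics 36, 55–68.

Chernoff, H., Petkau, A.J., 1976. An optimal stopping problem for sums of dichotomous random variables. Annals of Probability 4, 875–889.

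Chernoff, H., Petkau, A.J., 1986. Numerical solutions for Bayes sequential decision problems. SIAM Journal on Scientific and Statistical Computing 7, 46–59.

Christensen, S., Fischer, S., 2022. On the $S_n/n$ problem. Journal of Applied Probability 59, 571–583.

Elton, J.H., 2022. Exact solution to the Chow–Robbins game for almost all $n$, using the Catalan triangle. arXiv:2205.13499.

Falconer, K., 2003. Fractal Geometry, 2nd Edition. Wiley, Chichester.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd Edition. Wiley, New York.

Gittins, J.C., 1979. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society, Series B 41, 148–177.

Hogan, M.L., 1986. Comments on a problem of Chernoff and Petkau. Annals of Probability 14, 1058–1063.

Jaffard, S., 1996. The spectrum of singularities of Riemann's function. Revista Matemática Iberoamericana 12, 441–460.

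Keener, R., 2013. Improving Brownian approximations for boundary crossing problems. Bernoulli 19, 137–153.

Lai, T.L., 1976. Asymptotic moments of random walks with applications to ladder variables and renewal theory. Annals of Probability 4, 51–66.

Lai, T.L., Yao, Y.-C., AitSahlia, F., 2007. Corrected random walk approximations to free boundary problems in optimal stopping. Advances in Applied Probability 39, 753–775.

Lieberman, G.M., 1996. Second Order Parabolic Differential Equations. World Scientific, Singapore.

Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (Eds.), 2010. NIST Handbook of Mathematical Functions. Cambridge University Press, Cambridge.

Roth, K.F., 1955. Rational approximations to algebraic numbers. Mathematika 2, 1–20.

Schaeffer, D.G., 1976. A new proof of the infinite differentiability of the free boundary in the Stefan problem. Journal of Differential Equations 20, 266–269.

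Siegmund, D., 1979. Corrected diffusion approximations in certain random walk problems. Advances in Applied Probability 11, 701–719.

Vecer, J., 2026. An $O(n^{-1/2})$ remainder for the Chow–Robbins stopping boundary. arXiv:2611.31574.

Yao, Y.-C., 2006. Some results on the Gittins index for a normal reward process. IMS Lecture Notes–Monograph Series 52, 284–294.
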